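\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pact}{\textsc{pact}}
\newcommand{\acord}{\textsc{acord}}
\newcommand{\lpc}{\textsc{lpc}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}

\title{The Price of Decentralization in\\ Smoothed Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

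\begin{abstract}
In multi-agent smoothed online convex optimization (SOCO), $N$ agents pay convex hitting costs, quadratic switching costs, and quadratic dissimilarity costs on the edges of a changing graph, which also carries their messages. Known guarantees depend on the least strongly convex agent and are void if one agent is merely convex. We show that the governing parameter is the curvature $\nu$ of the network, the smallest eigenvalue of its space-time Hessian, and we determine what decentralization costs.

For $\nu\le1$, the optimal centralized competitive ratio is $\Theta(1/\sqrt\nu)$ on every network. On static graphs of bounded weighted degree, one exchange of two vectors per round attains this order. On changing graphs of bounded weighted degree, the optimal decentralized ratio is $\Theta(\min\{1/\nu,\,N/\sqrt\nu\})$ in the worst case, so decentralization can square the ratio. The upper bound uses one exchange per round and allows adaptive graphs. The lower bound holds in dimension one, for randomized algorithms that know all graphs in advance and communicate without limit along the current edges. Finally, for every known network and every transitive information pattern, we compute the optimal dimension-free ratio exactly and attain it with messages that contain only actions.
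\end{abstract}

\section{Introduction}

Consider $N$ agents acting over $T$ rounds. In round $t$, agent $i$ learns a convex \emph{hitting cost} $f^i_t$ and picks $x^i_t\in\R^d$. It pays $f^i_t(x^i_t)$ and a quadratic \emph{switching cost} for moving. Every edge of a graph $\mathcal G_t$ adds a quadratic \emph{dissimilarity cost}, and messages travel only along these edges. This model was formulated by Bhuyan, Mukherjee and Wierman \cite{BMW}, following Lin et al.\ \cite{LPC}, with applications to formation control, pricing and battery management.

For one agent with $\mu$-strongly convex costs, the best competitive ratio is $\frac12+\frac12\sqrt{1+4/\mu}$ \cite{ROBD}. If agent $i$ has modulus $\mu_i$, the decentralized algorithm \acord{} of \cite{BMW} approaches
\[
\CR_*=\frac12+\frac12\sqrt{1+\frac4{\min_i\mu_i}}.
\]
This is optimal when all moduli are equal, which suggests that decentralization is free.

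However, $\CR_*$ does not depend on the graph. Take a swarm whose leader is pulled toward a target, while the followers are penalized only for leaving convex safe regions. Then $\CR_*=\infty$, although the followers are tied to the leader and should benefit from its strong convexity. Whether they can benefit depends on what the graph lets them learn. We therefore ask:
\begin{quote}
\emph{``What competitive ratio does a given network permit, and how much is lost when the agents can communicate only over that network?''}
\end{quote}
We answer both parts in terms of the \emph{network curvature} $\nu$ (Definition~\ref{def:nu}). It is at least $\min_i\mu_i$ and can be larger by any factor. For $\nu\le1$ and bounded weighted degrees, the optimal ratios are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Setting & Optimal ratio & Tight on\\
\hline
Centralized & $\Theta(1/\sqrt\nu)$ & every network\\
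Decentralized, static graph & $\Theta(1/\sqrt\nu)$ & every static network\\
Decentralized, changing graph & $\Theta(\min\{1/\nu,\,N/\sqrt\nu\})$ & the worst network\\
\hline
\end{tabular}
\end{center}
The last two rows hold for any number of message exchanges per round, from one to infinity.

\paragraph{Algorithmic Contributions.} All our upper bounds come from one scheme, Proximal Action-Coupled Tracking (\pact{}, Algorithm~\ref{alg}). Each agent takes a proximal step determined by a linear combination of actions that it has heard about. Explicit coefficients give the optimal orders on adaptive graphs (Theorem~\ref{thm:upper}) and on static graphs (Theorem~\ref{thm:static}). On a known network, a semidefinite program gives exactly optimal coefficients (Theorem~\ref{thm:exact}).

\paragraph{Improving on the State of the Art.} The guarantees of \cite{BMW,LPC} require every agent to be strongly convex, and ours do not. Even when all $\mu_i$ are positive, \acord{} can be worse than \pact{} by an unbounded factor (Section~\ref{sec:compare}). The central question of \cite{BMW} is whether decentralized algorithms can match centralized ones. Asked network by network, it has a negative answer: the largest gap with $N$ agents is $\Theta(N)$ (Corollary~\ref{cor:price}).

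\paragraph{Analytical Contributions.} We reduce competitiveness to the linear problem of estimating the offline trajectory (Lemma~\ref{lem:est}). For changing graphs, the main step turns the global spectral quantity $\nu$ into an inequality that involves only the part of the network visible to one agent (Lemma~\ref{lem:causal}). All proofs are self-contained. Appendix~\ref{app:related} discusses earlier work and the ideas taken from it.

\section{Model and Preliminaries}

\subsection{A networked online environment}

A \emph{point} is a pair $a=(i,t)\in[N]\times[T]$. A \emph{trajectory} $z$ assigns a vector $z_a=z^i_t\in\R^d$ to each point, and is \emph{scalar} if $d=1$. All agents start at the origin, and we put $z_t=0$ for $t\le0$. Write $\Delta z_t=z_t-z_{t-1}$.

Each hitting cost $f_a=f^i_t:\R^d\to[0,\infty)$ is $\mu_i$-strongly convex, where $\mu_a=\mu_i\ge0$ may vanish. No smoothness is assumed. The graph $\mathcal G_t$ is undirected and may be disconnected. It has edge weights $w^{ij}_t>0$ and Laplacian $L_t$. The moduli and the weighted graphs together form the \emph{network}. The total cost is
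\[
\Cost(z)=\sum_af_a(z_a)+\frac12\sum_{t}\|\Delta z_t\|^2+\frac12\sum_t\sum_{\{i,j\}\in\mathcal G_t}w^{ij}_t\|z^i_t-z^j_t\|^2 .
\]
Matrices act separately on each of the $d$ coordinates, and $\|z\|_A^2=\ip z{Az}$. Let $L$ be block diagonal with blocks $L_t$, and put
\[
M=\Delta^\top\Delta+L,\qquad D=\diag(\mu_a)_a,\qquad H=M+D,\qquad Q_t=\diag(\mu_i)_i+L_t .
\]
Then $M$ is positive definite and $\Cost(z)=\sum_af_a(z_a)+\frac12\|z\|_M^2$. The quantity $\ell=\max_t\|L_t\|$ lies between the largest weighted degree and twice that degree.

\begin{definition}[Network Curvature]\label{def:nu}
The curvature of a network is $\nu=\lambda_{\min}(H)>0$. We write $\Gamma=1+1/\sqrt\nu$.
\end{definition}

Thus $\nu$ is the strong convexity that the network guarantees for the offline problem. On a static graph, with $Q_t=Q$ for all $t$,
\begin{equation}\label{eq:static-nu}
\nu=\lambda_{\min}(Q)+\nu_T,\qquad \nu_T=\lambda_{\min}(\Delta^\top\Delta)=4\sin^2\frac{\pi}{4T+2}.
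\end{equation}

\begin{remark}
In \cite{BMW} an edge costs $\frac\beta2\|A(z^i-z^j)\|^2$, where the singular values of $A$ lie in a fixed interval $[s_1,s_2]$. Running our algorithms with weights $\beta s_2^2$ covers these costs and loses a factor of at most $(s_2/s_1)^2$.
\end{remark}

\begin{definition}[Information Pattern]
A pattern is a reflexive and transitive relation $\preceq$ on points. An algorithm for the pattern chooses $x_a$ as a measurable function of $(f_b)_{b\preceq a}$ and shared randomness. We use three patterns.
\begin{itemize}
\item \textbf{One exchange:} generated by $(j,t-1)\preceq(i,t)$ for $j=i$ or $\{i,j\}\in\mathcal G_t$.
\item \textbf{Unlimited exchanges:} generated by $(i,t-1)\preceq(i,t)$, and $(j,t)\preceq(i,t)$ for $\{i,j\}\in\mathcal G_t$.
\item \textbf{Centralized:} $(j,s)\preceq(i,t)$ whenever $s\le t$.
\end{itemize}
\end{definition}

In the first pattern, neighbors talk once per round, before seeing their new costs. In the second, each component of $\mathcal G_t$ pools all its knowledge before acting. Any positive number of exchanges per round gives information between these two.

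A network is \emph{known} if the algorithm receives it in advance. It is \emph{adaptive} if the graphs are chosen during play, possibly in response to earlier actions. In that case the point $a$ knows only the edges incident to points $b\preceq a$. The agents are told $N$, the moduli, an upper bound on $\ell$ and a lower bound on $\nu$. In guarantees for adaptive networks, $\ell$ and $\nu$ denote these bounds.

\subsection{Performance measure}

\begin{definition}[Competitive Ratio]
An algorithm has ratio $\rho$ if there is a constant $C$ such that its trajectory $x$ satisfies $\E\,\Cost(x)\le\rho\min_y\Cost(y)+C$ for all hitting costs.
\end{definition}

Our algorithms are deterministic, work in every dimension, and have $C=0$. Our lower bounds allow any $C$ and use an oblivious adversary. For a known network, $\CR_\preceq$ is the smallest ratio attainable in every dimension under $\preceq$. For the three patterns above we write $\CR_1\ge\CR_\infty\ge\CR_{\rm cen}$.

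\section{Main Results}

\subsection{The PACT algorithm}

A matrix $K$ indexed by points is \emph{admissible} if $K_{ab}=0$ unless $b\preceq a$. Given an admissible matrix $K$, called the \emph{gain}, \pact{} plays the solution of
\begin{equation}\label{eq:pact}
0\in\partial f_a(x_a)+(Kx)_a\qquad\text{for all points }a.
\end{equation}

\begin{algorithm}[ht]
\caption{PACT: Proximal Action-Coupled Tracking}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} an admissible gain $K$, whose row $a$ is needed only at the point $a$.
\For{$t=1,\dots,T$ and each agent $i$, with $a=(i,t)$,}
\State Receive the messages of the neighbors and the cost $f_a$.
\State $x_a\gets\argmin_{z\in\R^d}\Big\{f_a(z)+\frac{K_{aa}}2\|z\|^2+\sum_{b\ne a}K_{ab}\ip{x_b}z\Big\}$
\EndFor
\end{algorithmic}
\end{algorithm}

With one exchange, the sum involves only earlier actions, so each agent solves one problem in $\R^d$ per round. With unlimited exchanges, the updates in a component are simultaneous equations. Their solution is the limit of a contraction that exchanges tentative actions (Lemma~\ref{lem:cert}).

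The basic gain $K_0$ and an associated constant $c$ are
\begin{equation}\label{eq:K0}
\begin{array}{lll}
(K_0x)_t=c\,\Delta x_t+L_tx_{t-1},\quad& c=1+\ell,\quad&\text{for one exchange,}\\[2pt]
(K_0x)_t=\Delta x_t+L_tx_t,& c=1,&\text{for unlimited exchanges.}
\end{array}
\end{equation}
With one exchange, a multiple of $K_0$ makes each agent average its previous action with those of its neighbors and take a proximal step from there. Our second decentralized gain adds a weak pull toward an estimate of the offline action.

\begin{theorem}\label{thm:upper}
On adaptive networks, \pact{} with an explicit gain has ratio at most
\[
\min\{4c^2\Gamma^2,\ 441\,cN\Gamma\},
\]
where $c=1+\ell$ with one exchange and $c=1$ with unlimited exchanges.
\end{theorem}

With one exchange, the first bound needs only the previous action as a message. For the second, agents relay the actions and edges of the last $O(N\Gamma)$ rounds and solve a least-squares problem. The proof is in Appendix~\ref{app:upper}.

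\subsection{Lower Bound and the Price of Decentralization}

We first identify the centralized benchmark on every network (Appendix~\ref{app:cen}).

\begin{theorem}\label{thm:cen}
Every network satisfies $\Gamma/7\le\CR_{\rm cen}\le112\,\Gamma$. The lower bound holds in each dimension $d\ge1$. The upper bound is attained on adaptive networks, without knowledge of $\nu$ or $\ell$.
\end{theorem}

Theorem~\ref{thm:upper} exceeds this benchmark by a factor of order $\min\{\Gamma,N\}$. That loss cannot be avoided.

\begin{theorem}\label{thm:lower}
For all integers $N\ge3$ and $\tau\ge1$ there is a network of $N$ agents with positive moduli, equal edge weights, $\ell\le2$ and $\Gamma\le17\tau$ on which every algorithm with unlimited exchanges has ratio at least
\[
\tfrac15\,\tau\min\{\tau,\lfloor N/3\rfloor\}.
\]
This holds in each dimension $d\ge1$, even if the algorithm is randomized and knows the network.
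\end{theorem}

The network consists of two cliques, and one of them contains a leader. Every $\tau$ rounds, an agent leaves the other clique and joins the leader's. Switching costs tie this agent's new position to its old one, so a central planner can infer where the clique it left should be. That clique receives no message and learns nothing.

\begin{corollary}\label{cor:price}
Let $0<\nu\le1$. Suppose an adversary may choose any horizon and any adaptive network with $N$ agents, curvature at least $\nu$ and $\ell\le2$. Then the optimal ratio is
\[
\Theta\Big(\frac1{\sqrt\nu}\Big)\ \text{ for centralized algorithms},\qquad
\Theta\Big(\min\Big\{\frac1\nu,\frac N{\sqrt\nu}\Big\}\Big)\ \text{ for decentralized algorithms},
\]
in every dimension and for every positive number of exchanges per round. Moreover, the supremum of $\CR_\infty/\CR_{\rm cen}$ over all networks with $N$ agents is $\Theta(N)$.
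\end{corollary}

\begin{remark}\label{rem:connected}
If every $\mathcal G_t$ is connected, unlimited exchanges give centralized information. With one exchange the ratio can still be squared. For each $m$ there is a network with connected graphs, $3m$ agents and $\ell\le4$ on which $\CR_{\rm cen}=O(\sqrt m)$ and $\CR_1\ge m/5$.
\end{remark}

These three statements are proved in Appendix~\ref{app:lower}.

\subsection{Graph Dependence}

When the graph stays fixed and $\ell$ is bounded, the gap shrinks to a constant, whatever the size and diameter of the graph (Appendix~\ref{app:static}).

\begin{theorem}\label{thm:static}
On every static network, \pact{} with one exchange and an explicit gain has ratio at most $46(1+\ell)^{3/2}\,\Gamma$. Hence
\[
\CR_1\le322\,(1+\ell)^{3/2}\,\CR_{\rm cen}.
\]
In each round an agent sends two vectors in $\R^d$ to each neighbor and takes one proximal step. It stores $O(1)$ such vectors.
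\end{theorem}

For example, take a path with unit weights, one end agent of modulus $1$, and $N-1$ merely convex agents. Then $\lambda_{\min}(Q)=4\sin^2\frac\pi{4N+2}$. By \eqref{eq:static-nu}, the optimal ratio is $\Theta(\min\{N,T\})$ under all three patterns, whereas $\CR_*=\infty$.

\subsection{Handling a Known Network Exactly}

For a known network and any pattern, define
\begin{equation}\label{eq:delta}
\delta=\min_{K\text{ admissible}}\big\|H^{-1/2}(M-K)M^{-1/2}\big\|.
\end{equation}
This minimizes an operator norm over a linear space, so it is a semidefinite program. The gain $K=M$ would make \eqref{eq:pact} the offline optimality condition, and $\delta$ measures how far that gain is from being implementable.

\begin{theorem}\label{thm:exact}
For every network and every pattern, $\delta<1$ and
\[
\CR_\preceq=\frac1{1-\delta^2}.
\]
\pact{} attains this ratio with any minimizer of \eqref{eq:delta}. If a randomized algorithm has ratio $\rho$ in dimension $d$, then $\rho\ge\CR_\preceq$ when $d\ge NT$, and for every $d$,
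\[
\frac1\rho\le\frac1{\CR_\preceq}+\sqrt{\frac{4+\ell}{\nu d}} .
\]
\end{theorem}

The lower bound lets agents forward entire cost functions, while \pact{} forwards only actions. So on a known network, under any transitive pattern, sharing cost functions does not improve the dimension-free ratio. The proof is in Appendix~\ref{app:exact}.

\section{PACT vs.\ Earlier Decentralized Approaches}\label{sec:compare}

If all moduli equal $\mu$, then $\nu=\mu+\nu_T$ for every sequence of graphs, since trajectories on which all agents agree pay no dissimilarity cost. This explains why the graph does not appear in $\CR_*$. In this case the ratio in \cite{BMW} is better than that of Theorem~\ref{thm:upper}.

With unequal moduli the comparison changes. Take two agents with $\mu_1=1$ and $\mu_2=\varepsilon\le\frac12$, joined by a unit edge in even rounds only. If $\|z\|_H=1$, then $z^1$ has norm at most $1$. The even-round entries of $z^2$ therefore have norm at most $2$, and its odd-round entries have norm at most $3$. So $\nu\ge1/14$, and Theorem~\ref{thm:upper} gives a ratio independent of $\varepsilon$ and $T$.

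\acord{} weights the switching cost of agent 2 by $\lambda=1/\CR_*\ge\varepsilon$. Give this agent the cost $\frac\lambda2(z-1)^2$ in round 1, and let all other costs be $\frac{\mu_i}2z^2$. For any number of inner iterations, \acord{} moves to $\frac12$ and pays at least $\frac18$. Staying at the origin costs $\lambda/2$. The instance can be scaled, so the ratio of \acord{} is at least $\CR_*/4=\Omega(\varepsilon^{-1/2})$.

This example also shows that the lower bound $\CR_*$ in \cite[Theorem~3.3]{BMW} does not hold on each fixed network. Its proof covers equal moduli and uncoupled agents. For general networks, Theorem~\ref{thm:cen} takes its place.

Localized Predictive Control (\lpc{}) \cite{LPC} allows predictions and more general interaction costs, which we do not treat. It assumes a static graph and smooth, strongly convex costs at every agent, and it shares cost functions over neighborhoods. Its guarantees do not cover the two-agent example or the path above.

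\section{Conclusion}

Dissimilarity costs let weakly convex agents benefit from the strong convexity of others, and $\nu$ measures how much. On a static graph of bounded weighted degree, decentralized agents realize this benefit up to a constant factor. On a changing graph they can lose a factor of order $\min\{N,\Gamma\}$, and no more.

Several questions remain. We do not claim that the powers of $1+\ell$ are optimal. The $O(N\Gamma)$ algorithm uses long messages, and the decentralized algorithms for adaptive networks need a lower bound on $\nu$. The exact formula does not cover non-transitive information, such as a fixed number of exchanges after the new costs arrive.

\appendix

\section{Multi-agent SOCO Preliminaries}

Throughout the appendices, for trajectories $x$ and $y$ we write
\[
e=y-x,\qquad J=\big(\|y\|_M^2+\|e\|_D^2\big)^{1/2}.
\]
Here $x$ plays the role of the online trajectory and $y$ that of the offline one.

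\subsection{A certificate of competitiveness}

\begin{lemma}\label{lem:cert}
Let $K$ be admissible and $0<\lambda\le1$. Suppose that for all $x,y$,
\begin{equation}\label{eq:cert}
\lambda\|x\|_M^2\le J^2-2\ip e{Kx}.
\end{equation}
Then \eqref{eq:pact} has a unique solution, which defines an algorithm for the pattern with ratio $1/\lambda$.
\end{lemma}

\begin{proof}
Taking $y=0$ gives $2\ip x{Kx}+\|x\|_D^2\ge\lambda\|x\|_M^2$. So the symmetric part of $K+D$ is positive definite. In particular, the problems in Algorithm~\ref{alg} are strongly convex, and $\|I-\eta(K+D)\|<1$ for small $\eta>0$.

The function $\tilde f(x)=\sum_af_a(x_a)-\frac12\|x\|_D^2$ is convex and separable. The solutions of \eqref{eq:pact} are the fixed points of
\[
x\mapsto\operatorname{prox}_{\eta\tilde f}\big(x-\eta(K+D)x\big).
\]
Proximal maps are nonexpansive, so this is a contraction and the solution is unique. The same holds on any subset of points with the other actions fixed. By transitivity, the equations for $\{b:b\preceq a\}$ involve no other action. Hence $x_a$ depends only on $(f_b)_{b\preceq a}$.

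For the solution $x$ and any $y$, strong convexity gives
$f_a(y_a)\ge f_a(x_a)-\ip{(Kx)_a}{e_a}+\frac{\mu_a}2\|e_a\|^2$.
Summing, and using \eqref{eq:cert} and $f_a\ge0$,
\[
\Cost(y)\ge\sum_af_a(x_a)+\tfrac12\big(J^2-2\ip e{Kx}\big)\ge\lambda\,\Cost(x).\qedhere
\]
\end{proof}

The bound holds for each realized instance. It therefore applies to adaptive networks whenever row $a$ of $K$ can be computed from what is known at $a$.

\subsection{An adversary from an orthogonal pair}

Call $(x,y)$ an \emph{orthogonal pair} if $\ip{e_a}{x_b}=0$ whenever $b\preceq a$.

\begin{lemma}\label{lem:adv}
Let $(x,y)$ be an orthogonal pair with values in $\R^k$. Suppose a randomized algorithm has ratio $\rho$ in dimension $d$. If $d\ge k$, then $\|x\|_M^2\le\rho J^2$. For every $d$,
\[
\|x\|_M^2\le\rho\big(J^2+\|Mx\|\,\|e\|/\sqrt d\big).
\]
\end{lemma}

\begin{proof}
Let $\Pi_a$ be the orthogonal projection onto $V_a=\operatorname{span}\{x_b:b\preceq a\}$. Put $g_a=-\Pi_a(Mx)_a$ and $h_a=(Mx)_a+g_a$. Then $x_a,g_a\in V_a$, while $e_a,h_a\perp V_a$.

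Let $R$ be a random $d\times k$ matrix. For the first claim it is a uniformly random linear isometry. For the second it has independent $N(0,1/d)$ entries. In both cases $\E R^\top R=I$, and the law of $R$ is invariant under right multiplication by orthogonal matrices. Present the hitting costs
\[
f_a(z)=\frac{\mu_a}2\|z-Rx_a\|^2+\max\{0,\ip{Rg_a}{z-Rx_a}\}.
\]
Let $z$ be the trajectory of the algorithm. Its expected cost is finite, so $z$ is square integrable. By $f_a(z_a)\ge\ip{Rg_a}{z_a-Rx_a}$ and convexity of $\|\cdot\|_M^2$,
\[
\Cost(z)\ge\tfrac12\|Rx\|_M^2+\sum_a\ip{Rh_a}{z_a-Rx_a}.
\]
If $b\preceq a$, then $V_b\subseteq V_a$, so $R\Pi_a$ determines $f_b$. Thus $z_a-Rx_a$ depends only on $R\Pi_a$ and the randomness of the algorithm. Replacing $R$ by $R(2\Pi_a-I)$ preserves its law, fixes $R\Pi_a$ and negates $Rh_a$. Each term of the sum therefore has mean zero, and $\E\,\Cost(z)\ge\frac12\|x\|_M^2$.

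On the other hand,
\[
\E\,\Cost(Ry)=\tfrac12J^2+\sum_a\E\max\{0,\ip{Rg_a}{Re_a}\}.
\]
For an isometry the sum vanishes. In the Gaussian case $Rg_a$ and $Re_a$ are independent, so their inner product is symmetric with second moment $\|g_a\|^2\|e_a\|^2/d$. The sum is then at most $\|g\|\|e\|/(2\sqrt d)$, and $\|g\|\le\|Mx\|$. Finally, scaling $(x,y)$ by a large number removes the additive constant $C$.
\end{proof}

A set $S$ of points is \emph{closed} if $b\preceq a\in S$ implies $b\in S$. For a scalar trajectory $y\neq0$ and a closed set $S$, the pair $(y\mathbf 1_{S^c},y)$ is orthogonal. So in every dimension, every algorithm has
\begin{equation}\label{eq:hidden}
\rho\ \ge\ \frac{\|y\mathbf 1_{S^c}\|_M^2}{\|y\|_M^2+\|y\mathbf 1_S\|_D^2}.
\end{equation}

\subsection{Curvature over a short window}

For a scalar trajectory $v$, let $E_t(v)=\|\Delta v_t\|^2+\|v_t\|_{Q_t}^2$, with $E_t(v)=0$ for $t\le0$. Then $\|v\|_H^2=\sum_tE_t(v)$. For a real sequence $\chi$ we have $\Delta(\chi v)_t=\chi_t\Delta v_t+(\chi_t-\chi_{t-1})v_{t-1}$. The triangle inequality gives
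\begin{equation}\label{eq:cutoff}
\|\chi v\|_H\le\Big(\sum_{t=1}^T\chi_t^2E_t(v)\Big)^{1/2}+\Big(\sum_{t=1}^T(\chi_t-\chi_{t-1})^2\|v_{t-1}\|^2\Big)^{1/2}.
\end{equation}
From now on, $W=\lceil7/\sqrt\nu\,\rceil$.

\begin{lemma}\label{lem:window}
For every scalar trajectory $v$ and every integer $s\le T-W$,
\[
\|v_{s+W}\|^2\le16W\sum_{t=s+1}^{s+W}E_t(v).
\]
\end{lemma}

\begin{proof}
Let $E$ be the sum, $\eta=\sqrt{WE}$ and $r=\|v_{s+W}\|$. By Cauchy--Schwarz, $\big|\|v_t\|-r\big|\le\eta$ for $s\le t\le s+W$. If $s\le0$, this gives $r\le\eta$.

Otherwise put $\chi_t=\sin\frac{\pi(t-s)}{W+1}$ for $s<t\le s+W$, and $\chi_t=0$ elsewhere. Then $\|\chi\|^2=(W+1)/2$ and
\[
\sum_t(\chi_t-\chi_{t-1})^2\le\frac{\pi^2}{(W+1)^2}\|\chi\|^2\le\frac\nu4\|\chi\|^2 .
\]
By the definition of $\nu$ and \eqref{eq:cutoff},
\[
\sqrt\nu\,\|\chi\|(r-\eta)\le\|\chi v\|_H\le\sqrt E+\tfrac12\sqrt\nu\,\|\chi\|(r+\eta).
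\]
Since $\sqrt\nu\,\|\chi\|\ge2/\sqrt W$, we get $r-\eta\le\eta/2+(r+\eta)/2$. Hence $r\le4\eta$.
\end{proof}

\section{Performance of PACT: Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{The basic gain}

We use two identities:
\begin{gather}
e_t+\Delta x_t=e_{t-1}+\Delta y_t,\label{eq:time}\\
\|x\|_L^2=\|y\|_L^2-\|e\|_L^2-2\ip e{Lx}.\label{eq:space}
\end{gather}

\begin{lemma}\label{lem:basic}
For either choice of $(K_0,c)$ in \eqref{eq:K0} and all $x,y$,
\[
\|x\|_M^2\le cJ^2+2cJ\|e\|-2\ip e{K_0x}.
\]
\end{lemma}

\begin{proof}
Square \eqref{eq:time} and sum over $t$. Since $e_0=0$ and $\|\Delta y\|\le J$,
\begin{equation}\label{eq:move}
\|\Delta x\|^2\le\|\Delta y\|^2+2J\|e\|-2\ip e{\Delta x}.
\end{equation}
Adding \eqref{eq:space} proves the claim for unlimited exchanges. For one exchange, substitute $x_t=x_{t-1}+\Delta x_t$ in the last term of \eqref{eq:space}. Since $-\|e\|_L^2-2\ip e{L\Delta x}\le\|\Delta x\|_L^2\le\ell\|\Delta x\|^2$, we obtain
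\[
\|x\|_M^2\le c\|\Delta x\|^2+\|y\|_L^2-2\sum_t\ip{e_t}{L_tx_{t-1}}.
\]
Now apply \eqref{eq:move}.
\end{proof}

The first bound of the theorem follows. The triangle inequality gives $\sqrt\nu\,\|e\|\le\|e\|_H\le J+\|x\|_M$. With $\gamma=c/\sqrt\nu$,
\[
2cJ\|e\|\le2\gamma J^2+2\gamma J\|x\|_M\le(2\gamma+2\gamma^2)J^2+\tfrac12\|x\|_M^2 .
\]
By Lemma~\ref{lem:basic}, the gain $K=K_0/(c+2\gamma+2\gamma^2)$ satisfies \eqref{eq:cert} with
$1/\lambda=2(c+2\gamma+2\gamma^2)\le4c^2\Gamma^2$.

\subsection{From estimation to competitiveness}

\begin{lemma}\label{lem:est}
Let $\Phi$ be admissible and $\Lambda>0$. Suppose that for all $x,y$,
\begin{equation}\label{eq:est}
\|y-\Phi x\|\le\tfrac13\|e\|+\Lambda J .
\end{equation}
Then $K=\lambda\big(K_0+\frac c\Lambda(I-\Phi)\big)$ satisfies \eqref{eq:cert} with $1/\lambda=c(1+3\Lambda)$.
\end{lemma}

\begin{proof}
Since $y-\Phi x=e+(x-\Phi x)$,
\[
\|e\|^2+2\ip e{x-\Phi x}\le\|y-\Phi x\|^2\le\tfrac13\|e\|^2+\tfrac32\Lambda^2J^2 .
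\]
Consequently
\[
2J\|e\|\le\frac2{3\Lambda}\|e\|^2+\frac{3\Lambda}2J^2\le3\Lambda J^2-\frac2\Lambda\ip e{x-\Phi x}.
\]
Insert this in Lemma~\ref{lem:basic}.
\end{proof}

\subsection{Estimation from the past of one agent}

We construct $\Phi$ for the one-exchange pattern. It is then also admissible for unlimited exchanges.

Fix $a=(i_0,t_0)$. Put $S(t_0)=\{i_0\}$, and let $S(t-1)$ consist of $S(t)$ and its neighbors in $\mathcal G_t$, where $\mathcal G_t$ has no edges for $t\le0$. For $1\le t\le t_0$ we have $S(t)=\{i:(i,t)\preceq a\}$. The terms of round $t$ that are visible from $a$ are
\[
q_t(u;x)=\|\Delta u_t\|^2+\sum_{\substack{\{i,j\}\in\mathcal G_t\\ \{i,j\}\cap S(t)\ne\emptyset}}w^{ij}_t\|u^i_t-u^j_t\|^2+\sum_{i\in S(t)}\mu_i\|u^i_t-x^i_t\|^2 .
\]
Put $q_t=0$ for $t\le0$ and $t_k=t_0-kW$. Define
\[
F_k(u;x)=\sum_{t_k<t\le t_0}q_t(u;x),\qquad
\mathcal F_a(u;x)=\sum_{h\ge0}2^{h/2}F_{\lfloor N/2^h\rfloor}(u;x).
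\]
The last sum is finite because $F_0=0$. It covers the last $NW$ rounds and weights recent ones more heavily.

\begin{lemma}\label{lem:causal}
Every trajectory $u$ satisfies $\|u_a\|^2\le126\,W\,\mathcal F_a(u;0)$.
\end{lemma}

The difficulty is that curvature may come from parts of the network that $a$ cannot see. The proof shows that whenever this happens, a new agent with a large value joins the visible past. These agents accumulate, and their values cannot all change cheaply.

\begin{proof}
Both sides are sums over coordinates, so we may assume that $u$ is scalar and $u_a>0$. Write $F_k=F_k(u;0)$, $S_k=S(t_k)$ and $B_k=\{t_k+1,\dots,t_{k-1}\}$. Put $\theta_0=u_a$ and, for $k\ge1$,
\[
\theta_k=\max\big(\{0\}\cup\{u^j_t:\ j\in S_k\setminus S_{k-1},\ t\in B_k\}\big).
\]
Let $n$ be the first index with $\theta_n=0$. The sets $S_k$ can grow at most $N-1$ times, so $1\le n\le N$. Put $(j_0,s_0)=a$, and for $1\le k<n$ choose $(j_k,s_k)$ attaining $\theta_k$. The agents $j_0,\dots,j_{n-1}$ are distinct.

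\emph{Step 1.} For $1\le k\le n$ and $i\in S_{k-1}$, we claim that
\begin{equation}\label{eq:step1}
u^i_{t_{k-1}}\le\theta_k+4\sqrt{WF_k}.
\end{equation}
Let $\phi(r)=\max\{0,r-\theta_k\}$, a $1$-Lipschitz function with $\phi(0)=0$. Set $v^i_t=\phi(u^i_t)$ for $i\in S_{k-1}$, and $v^i_t=0$ for all other agents.

Let $t\in B_k$. Then $S_{k-1}\subseteq S(t)$. A neighbor $j\notin S_{k-1}$ of $S_{k-1}$ in $\mathcal G_t$ lies in $S(t-1)\subseteq S_k$. So $u^j_t\le\theta_k$, and $v^j_t=0=\phi(u^j_t)$. Hence every term of $E_t(v)$ is zero or is bounded by the corresponding term of $q_t(u;0)$. Lemma~\ref{lem:window} gives $\|v_{t_{k-1}}\|\le4\sqrt{WF_k}$, which implies \eqref{eq:step1}.

\emph{Step 2.} For $1\le k\le n$, we claim that some integer $0\le k'\le k/2$ satisfies
\begin{equation}\label{eq:step2}
\theta_{k'}\le\theta_k+6\sqrt{WF_k}.
\end{equation}
The agents $j_0,\dots,j_{\lfloor k/2\rfloor}$ lie in $S_{k-1}$, and there are more than $k/2$ of them. So one of them, $j=j_{k'}$, contributes at most $2F_k/k$ to the switching terms of $F_k$. Both $s_{k'}$ and $t_{k-1}$ lie in $[t_k,t_0]$, an interval of length $kW$. By Cauchy--Schwarz,
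\[
\theta_{k'}=u^j_{s_{k'}}\le u^j_{t_{k-1}}+\sqrt{2WF_k}.
\]
Together with \eqref{eq:step1}, this proves \eqref{eq:step2}.

\emph{Step 3.} Apply \eqref{eq:step2} repeatedly, starting at $k=n$ and stopping at index $0$. After $h$ steps the index is at most $\lfloor N/2^h\rfloor$. Since $F_k$ is nondecreasing and $\theta_n=0$,
\[
u_a\le6\sqrt W\sum_{h\ge0}\sqrt{F_{\lfloor N/2^h\rfloor}} .
\]
Cauchy--Schwarz and $\sum_h2^{-h/2}\le7/2$ finish the proof.
\end{proof}

Let $\hat u$ be the minimum-norm minimizer of the least-squares objective $\mathcal F_a(\,\cdot\,;x)$, and set $(\Phi x)_a=\hat u_a$. This is a linear combination of $(x_b)_{b\preceq a}$, and its coefficients depend only on edges known at $a$. The normal equations give
$\mathcal F_a(y;x)=\mathcal F_a(\hat u;x)+\mathcal F_a(y-\hat u;0)$.
By Lemma~\ref{lem:causal},
\[
\|y_a-(\Phi x)_a\|^2\le126\,W\,\mathcal F_a(y;x).
\]
Each $q_t(y;x)$ is at most the contribution of round $t$ to $J^2$. A given round appears in $F_k$ for at most $NkW$ points $a$. Summing over $a$,
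\[
\|y-\Phi x\|^2\le126\,W\sum_{h\ge0}2^{h/2}\,\frac{N^2W}{2^h}\,J^2\le(21NW)^2J^2 .
\]
So \eqref{eq:est} holds with $\Lambda=21NW$. Lemmas~\ref{lem:est} and~\ref{lem:cert} give the ratio $c(1+63NW)\le441\,cN\Gamma$. Choosing the better of the two gains proves Theorem~\ref{thm:upper}. \qed

\section{The Centralized Benchmark: Proof of Theorem~\ref{thm:cen}}\label{app:cen}

\paragraph{Upper bound.} Define $N\times N$ matrices by $P_1=I$ and $P_{t+1}=\big(I+(P_t+Q_t)^{-1}\big)^{-1}$. They can be computed online. Completing the square gives
\begin{equation}\label{eq:riccati}
\|v\|_{P_{t+1}}^2=\min_u\big\{\|u\|_{P_t+Q_t}^2+\|v-u\|^2\big\}.
\end{equation}
By induction, $\|v\|_{P_t}^2$ is the minimum of $\|\Delta u_t\|^2+\sum_{s<t}E_s(u)$ over scalar trajectories with $u_t=v$. For a minimizer $u$, apply Lemma~\ref{lem:window} to the window ending at $t-1$. With Cauchy--Schwarz this gives
\[
\|v\|\le\|u_{t-1}\|+\|\Delta u_t\|\le\sqrt{16W+1}\,\|v\|_{P_t}.
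\]
So every eigenvalue of $P_t$ is at least $\lambda=1/(16W+1)$.

Use the gain $(Kx)_t=P_t\Delta x_t+L_tx_t$, which involves neither $\nu$ nor $\ell$. By \eqref{eq:time} and \eqref{eq:riccati},
\[
\|e_t+\Delta x_t\|_{P_t}^2\le\|e_{t-1}\|_{P_{t-1}+Q_{t-1}}^2+\|\Delta y_t\|^2,
\]
where the first term on the right is absent for $t=1$. Expanding and summing over $t$,
\[
\lambda\|\Delta x\|^2\le\|\Delta y\|^2+\|e\|_D^2+\|e\|_L^2-2\sum_t\ip{e_t}{P_t\Delta x_t}.
\]
Adding \eqref{eq:space} gives \eqref{eq:cert}. The ratio is at most $16W+1\le112\,\Gamma$.

\paragraph{Lower bound.} Let an algorithm have ratio $\rho$. Taking $S=\emptyset$ in \eqref{eq:hidden} shows $\rho\ge1$. The points before round $s$ form a closed set, so \eqref{eq:hidden} also gives $\|y_s\|^2\le\rho\|y\|_H^2$ for all scalar $y$ and all $s\in[T]$.

Let $v$ be a unit eigenvector of $H$ with eigenvalue $\nu$. Put $k=\lceil8\rho\rceil\le9\rho$ and $\chi^s_t=\max\{0,1-|t-s|/k\}$. For each $t$ we have $\sum_s(\chi^s_t)^2\le k$ and $\sum_s(\chi^s_t-\chi^s_{t-1})^2\le2/k$. Take $y=\chi^sv$ and sum over $s$. By \eqref{eq:cutoff} and Minkowski's inequality,
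\[
1=\sum_s\|v_s\|^2\le\rho\sum_s\|\chi^sv\|_H^2\le\rho\big(\sqrt{k\nu}+\sqrt{2/k}\big)^2 .
\]
Since $\sqrt{2\rho/k}\le\frac12$, we get $\frac14\le\rho k\nu\le9\rho^2\nu$. Thus $1/\sqrt\nu\le6\rho$, and $\Gamma\le7\rho$. \qed

\section{Static Graphs: Proof of Theorem~\ref{thm:static}}\label{app:static}

Let $L_0$ be the common Laplacian and $c=1+\ell$. We construct $\Phi$ satisfying \eqref{eq:est} with $\Lambda\le15\sqrt c\,\Gamma$. Lemmas~\ref{lem:est} and~\ref{lem:cert} then give the ratio $46c^{3/2}\Gamma$, and Theorem~\ref{thm:cen} gives the comparison with $\CR_{\rm cen}$.

If $\nu_T\ge\nu/2$, take $\Phi=0$, since $\|y\|\le\sqrt{2/\nu}\,J$. By \eqref{eq:static-nu}, we may now assume $\lambda_{\min}(Q)\ge\nu/2$.

\paragraph{Capping the moduli.} Let $D'=\diag(\min\{\mu_i,c\})_i$ and $Q'=D'+L_0$. Split $v\in\R^N$ as $v'+v''$, where $v''$ is its part on the agents with $\mu_i>c$. Then $c\|v''\|^2\le\|v\|_{Q'}^2$, and
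\[
\tfrac\nu2\|v'\|^2\le\|v'\|_Q^2\le\|v'\|_{D'}^2+2\|v\|_{L_0}^2+2\ell\|v''\|^2\le2\|v\|_{Q'}^2 .
\]
So the spectrum of $Q'$ lies in $[\sigma,2c]$, where $\sigma=(4/\nu+1/c)^{-1}$.

\paragraph{The estimator.} Let $k=\lceil\sqrt{2c/\sigma}\,\rceil$, and let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$. Define
\[
q(\xi)=\mathsf T_k\Big(\frac{2c+\sigma-2\xi}{2c-\sigma}\Big)\Big/\mathsf T_k\Big(\frac{2c+\sigma}{2c-\sigma}\Big)=1-\xi p(\xi),
\]
where $p$ has degree $k-1$. Since $\mathsf T_k(1+r)\ge1+k^2r$ for $r\ge0$, the denominator is at least $3$. On $[\sigma,2c]$ we therefore have $|q(\xi)|\le\frac13$ and $|p(\xi)|\sqrt\xi\le\frac43\sigma^{-1/2}$.

Divide the integers into blocks $B_b=\{(b-1)k+1,\dots,bk\}$. Let $\bar x_b$ be the average of $x_t$ over $B_b$, and define $\bar y_b,\bar e_b$ likewise. Put
\[
(\Phi x)_t=\bar x_b-p(Q')L_0\bar x_b\qquad\text{for }t\in B_{b+2}.
\]
By Horner's rule this takes $k$ multiplications by $L_0$ or $Q'$. The agents perform one in each round of $B_{b+1}$. Each multiplication adds one vector to the message that carries the previous action. So $\Phi$ is admissible, and the resource bounds hold.

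\paragraph{Its error.} For $t\in B_{b+2}$, substituting $\bar x_b=\bar y_b-\bar e_b$ and $L_0=Q'-D'$ gives
\[
y_t-(\Phi x)_t=(y_t-\bar y_b)+q(Q')\bar e_b+p(Q')\big(L_0\bar y_b+D'\bar e_b\big).
\]
We bound the three terms as trajectories over $t\in[T]$.
\begin{enumerate}
\item The quantity $\|y_t-\bar y_b\|^2$ is at most $3k$ times the sum of $\|\Delta y_s\|^2$ over three consecutive blocks. Each increment is used for at most $3k$ values of $t$. So the first term has norm at most $3kJ$.
\item By convexity, $k\sum_b\|\bar e_b\|^2\le\|e\|^2$. So the second term has norm at most $\frac13\|e\|$.
\item For every $v$, Cauchy--Schwarz gives $\ip v{L_0\bar y_b+D'\bar e_b}\le\|v\|_{Q'}\big(\|\bar y_b\|_{L_0}^2+\|\bar e_b\|_{D'}^2\big)^{1/2}$. By convexity, it follows that $k\sum_b\|Q'^{-1/2}(L_0\bar y_b+D'\bar e_b)\|^2\le J^2$. So the third term has norm at most $\frac43\sigma^{-1/2}J$.
\end{enumerate}
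Thus \eqref{eq:est} holds with $\Lambda=3k+\frac43\sigma^{-1/2}$. Finally, $\sigma^{-1/2}\le2\Gamma$ and $k\le4\sqrt c\,\Gamma$, so $\Lambda\le15\sqrt c\,\Gamma$. \qed

\section{Lower Bound}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $m,\tau\ge1$ be integers with $3m\le N$, and put $T=m\tau$. Set $\mu_1=1$ and $\mu_i=T^{-2}$ for $2\le i\le3m$. Any further agents are isolated and have modulus $1$. Their block of $H$ has eigenvalues at least $1$, so we may ignore them.

Phase $p\in[m]$ consists of the rounds $(p-1)\tau<t\le p\tau$. In this phase, $\mathcal G_t$ is the disjoint union of cliques on
\[
A_t=\{1,\dots,m+p\}\qquad\text{and}\qquad C_t=\{m+p+1,\dots,3m\}.
\]
All weights are $1/m$. Both cliques have between $m$ and $2m$ members, so the nonzero eigenvalues of $L_t$ lie in $[1,2]$.

\paragraph{Curvature.} Let $z$ be scalar with $\|z\|_H=1$. Let $\alpha_t$ and $\gamma_t$ be its averages over $A_t$ and $C_t$, and let $\bar z$ replace each entry by the average of its clique. Then $\|z-\bar z\|\le\|z\|_L\le1$. Since $\mu_1=1$, this gives $\|\alpha\|\le2$. It also gives $\|\Delta\bar z\|\le\|\Delta z\|+2\|z-\bar z\|\le3$.

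The agents $2m+1,\dots,3m$ always lie in $C_t$, so $\|\Delta\gamma\|\le3/\sqrt m$. For $1\le p<m$, agent $m+p+1$ changes cliques after round $p\tau$, so $\alpha_{p\tau+1}-\gamma_{p\tau}$ is an entry of $\Delta\bar z$. With $\gamma_0=0$, we obtain
\[
\Big(\sum_{p=0}^{m-1}\gamma_{p\tau}^2\Big)^{1/2}\le\|\alpha\|+\|\Delta\bar z\|\le5 .
\]
Comparing each $\gamma_t$ with its value just before the phase began gives $\|\gamma\|\le5\sqrt\tau+\tau\|\Delta\gamma\|$. Also $\|z\|\le1+\sqrt{2m}\,(\|\alpha\|+\|\gamma\|)$. Therefore
\begin{equation}\label{eq:pool}
\frac1{\sqrt\nu}\le1+\sqrt{2m}\Big(2+5\sqrt\tau+\frac{3\tau}{\sqrt m}\Big)\le11\sqrt{m\tau}+5\tau .
\end{equation}

\paragraph{Competitive ratio.} No agent ever joins $C_t$, so $S=\{(i,t):i\in C_t,\ t<T\}$ is closed under unlimited exchanges. Let $y^i_t=t/T$ for $i\le3m$. Then
\[
\|y\|_M^2=\frac{3m}T,\qquad\|y\mathbf 1_S\|_D^2\le\frac{2m}T,\qquad\|y\mathbf 1_{S^c}\|_M^2\ge m .
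\]
The last bound holds because, in $y\mathbf 1_{S^c}$, the agents $2m+1,\dots,3m$ jump from $0$ to $1$ in round $T$. By \eqref{eq:hidden}, $\rho\ge T/5=m\tau/5$.

Now take $m=\min\{\tau,\lfloor N/3\rfloor\}$. Then \eqref{eq:pool} gives $\Gamma\le17\tau$. \qed

\subsection{Proof of Corollary~\ref{cor:price}}

The upper bounds follow from Theorem~\ref{thm:cen} and the one-exchange case of Theorem~\ref{thm:upper}.

For the lower bounds, isolated agents of modulus $\nu$ have curvature $\nu+\nu_T$. For large $T$, Theorem~\ref{thm:cen} gives $\Omega(1/\sqrt\nu)$. This also proves the decentralized bound when $N\le2$ or $\nu>17^{-2}$. Otherwise apply Theorem~\ref{thm:lower} with $\tau=\lfloor1/(17\sqrt\nu)\rfloor$.

For the last claim, Theorems~\ref{thm:upper} and~\ref{thm:cen} give $\CR_\infty\le7\cdot441\,N\,\CR_{\rm cen}$ on every network. For $N\ge3$, Theorem~\ref{thm:lower} with $\tau=N$ gives a network with $\CR_\infty=\Omega(N^2)$ and $\CR_{\rm cen}=O(N)$. For $N\le2$, use $\CR_\infty\ge\CR_{\rm cen}$. \qed

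\subsection{Proof of Remark~\ref{rem:connected}}

Use the two-clique network with $\tau=1$ and $N=3m$. In round $t$, add an edge of weight $1/m$ between agents $1$ and $m+t+1$. The graphs become connected, and $\ell\le4$. Curvature does not decrease, so \eqref{eq:pool} gives $\CR_{\rm cen}=O(\sqrt m)$. The set $S=\{(i,t):i>m+t+1,\ t<T\}$ is closed under one exchange. The same trajectory $y$ satisfies the same three estimates, so $\CR_1\ge m/5$. \qed

\section{The Exact Ratio: Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\paragraph{Upper bound.} The gain $\varepsilon I$ is admissible, and $\|H^{-1/2}M^{1/2}\|\le1$. So $\delta\le\|I-\varepsilon M^{-1}\|<1$ for small $\varepsilon>0$. Let $K$ attain \eqref{eq:delta}. Minimizing over $e$,
\begin{align*}
J^2-2\ip e{Kx}&=\|x\|_M^2+2\ip e{(M-K)x}+\|e\|_H^2\\
&\ge\|x\|_M^2-\|H^{-1/2}(M-K)x\|^2\ \ge\ (1-\delta^2)\|x\|_M^2 .
\end{align*}
Lemma~\ref{lem:cert} gives the ratio $1/(1-\delta^2)$.

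\paragraph{Lower bound.} Every algorithm has $\rho\ge1$, so assume $\delta>0$. The number $\delta$ is the operator-norm distance from $H^{-1/2}M^{1/2}$ to the space of matrices $H^{-1/2}KM^{-1/2}$ with $K$ admissible. The dual of the operator norm is the nuclear norm. By the Hahn--Banach theorem, some matrix $Z$ of nuclear norm $1$ satisfies
\[
\operatorname{tr}(Z^\top H^{-1/2}M^{1/2})=\delta,\qquad
\operatorname{tr}(Z^\top H^{-1/2}KM^{-1/2})=0\quad\text{for all admissible }K .
\]
The singular value decomposition gives $Z=UV^\top$, where $U$ and $V$ are $NT\times NT$ matrices of Frobenius norm $1$. Read the rows of
\[
x=M^{-1/2}V,\qquad e=-\delta H^{-1/2}U
\]
as trajectories in $\R^{NT}$, and put $y=x+e$. The second trace identity says that $\sum_{a,b}K_{ab}\ip{e_a}{x_b}=0$ for all admissible $K$. So $(x,y)$ is an orthogonal pair. The first identity gives $\ip e{Mx}=-\delta^2$. Also $\|x\|_M=1$ and $\|e\|_H=\delta$. Therefore
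\[
J^2=\|x\|_M^2+2\ip e{Mx}+\|e\|_H^2=1-\delta^2 .
\]
Both claims now follow from Lemma~\ref{lem:adv}, since $\|Mx\|^2\le\|M\|\le4+\ell$ and $\|e\|^2\le1/\nu$. \qed

\section{Related Works}\label{app:related}

\subsection{Single-agent SOCO}

Goel, Lin, Sun and Wierman \cite{ROBD} found the optimal ratio for strongly convex costs. We take two ideas from them: a proximal step with a reduced switching weight, and an adversary that drifts unseen before forcing a jump. Our centralized algorithm replaces their scalar weight by a matrix that follows the Kalman filter recursion \cite{Kalman}. Recent single-agent work treats costs with quadratic growth \cite{He}.

\subsection{Multi-agent SOCO and decentralized optimization}

The closest works are \cite{BMW} and \cite{LPC}, discussed in Section~\ref{sec:compare}. Li et al.\ \cite{LADO} use one-step delayed information from neighbors, with a given expert policy as the benchmark. All three assume strong convexity at every agent. Decentralized online learning, as in \cite{Wan}, studies regret against a fixed action.

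On a static graph, $Q$ is a grounded Laplacian, whose smallest eigenvalue is a standard measure of leader--follower networks \cite{PS}. Scaman et al.\ \cite{Scaman} use Chebyshev polynomials to accelerate communication, as we do in Appendix~\ref{app:static}. Kovalev et al.\ \cite{Kovalev} show that this square-root acceleration is impossible in offline optimization over changing graphs, by rewiring the graph to slow the spread of information. Theorem~\ref{thm:lower} is similar in spirit, but it bounds the cost of the decisions and holds with unlimited exchanges. Counting the growth of a causal past, as in Lemma~\ref{lem:causal}, is a standard device for dynamic networks \cite{KLO}.

\subsection{Team decisions and exact worst-case analysis}

Transitive patterns correspond to the partially nested information of Ho and Chu \cite{HoChu}. The mean-zero step in Lemma~\ref{lem:adv} is a form of Radner's stationarity condition \cite{Radner}. For fixed quadratic costs, minimax team problems and competitive or regret-optimal control reduce to matrix inequalities and operator-norm problems \cite{Gattami,GH,Martinelli}. In Theorem~\ref{thm:exact} the adversary chooses arbitrary convex costs with the given moduli, and the algorithm is nonlinear. For the centralized pattern, \eqref{eq:delta} is a distance problem of the type solved by Arveson \cite{Arveson}. Using the multipliers of orthogonality constraints as the coefficients of an algorithm is an idea of Drori and Taylor \cite{DT}, from offline first-order optimization.

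\end{document}
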